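# The Limits of Nonlinear Information Exchange in Proximal Network Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a proximal network game, each agent best responds to a weighted average of its neighbors' states. Grammatico conjectured that convergence of these dynamics extends to sufficiently regular nonlinear exchange rules. We show that regularity does not suffice for states of dimension at least two. Within three classes of unanimity-preserving rules, we determine those that guarantee convergence in all games. On undirected regular graphs of degree at least two, consider $C^1$ translation-equivariant rules that treat neighbors symmetrically. Under a matrix version of the usual weight bounds, exactly the sums of odd pairwise interactions qualify. If instead the rule is symmetric in all arguments, only the arithmetic mean does. On arbitrary directed networks, the only locally Lipschitz rules that guarantee convergence of the relaxed dynamics are weighted averages. For every other rule in these classes, we construct a convex game with a unique equilibrium in which the dynamics fail to converge for every constant step size in $(0,1]$. We also find the exact strong convexity that users of a locally Lipschitz rule need on directed networks shared with linear agents.**

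## I. INTRODUCTION

*Motivation:* Proximal dynamics alternate two operations: an agent condenses the states of its neighbors into one vector, and then trades off closeness to that vector against a private convex cost. With linear averaging, convergence holds whatever the private costs are. However, models of social influence and robust protocols often use medians, soft maxima or saturated differences. We ask which of these rules keep the guarantee.

*Literature overview:* Grammatico [1] proved convergence for doubly stochastic weights. In [1, §IX] he anticipated two extensions, to row-stochastic weights and, given suitable regularity, to nonlinear information exchange. The first was established for fixed strongly connected graphs in [2], [3]. As for the second, the argument of [1] applies whenever the collective exchange mapping is averaged. We know of no earlier result on what is necessary.

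Without private costs, large classes of nonlinear rules reach consensus [4], including odd pairwise couplings [5]; see [6] for a convex-analytic treatment of undirected graphs. Nonlinear averaging is used for distributed optimization in [7]. Weighted-median opinion dynamics were introduced in [8] and studied with prejudiced agents in [9] and in mixed populations in [10], for scalar opinions. Weighted means have classical axiomatic characterizations [11], whereas ours is dynamical.

*Paper contribution:* We read the conjecture as a question about the local rule, and ask for convergence on all networks and for all convex costs. For states of dimension $n\ge2$ and rules that preserve unanimity, we obtain the following.

- On undirected regular graphs, under Assumptions 1 and 2 below, convergence is guaranteed if and only if the rule is a sum of odd pairwise interactions (Theorem 1).
- On the same graphs, every $C^1$, translation-equivariant, fully symmetric rule other than the mean fails, however close to the mean it is (Theorem 2).
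- On directed networks, every locally Lipschitz rule other than a weighted average fails (Theorem 3). We find the exact strong convexity that repairs it in the presence of linear agents (Theorem 4).
- The coordinatewise median already fails for three agents and three topics on a complete graph (§VII).

The convergence statements follow from standard operator theory. Our contribution is the matching counterexamples, whose graphs and costs depend on the rule. They borrow four devices: averaging a retraction over translations [12], turning a vector through many nearby projections [13], the complex spectrum of rings with asymmetric hopping [14], and counting sign changes in feedback loops [15].

*Notation and basic definitions:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\rho(\cdot)$ is the spectral radius, and $\partial_jM$ is the Jacobian of $M$ with respect to its argument $y_j\in\mathbb R^n$. A matrix $W$, not necessarily symmetric, is *positive definite* if $u^\top Wu>0$ for all $u\ne0$. We write $W\propto W'$ if $W$ is a scalar multiple of $W'$. For invertible matrices, this holds if and only if $Wu$ and $W'u$ are parallel for all $u$. We set $\operatorname{prox}_f(z):=\operatorname{argmin}_y f(y)+\frac12\|y-z\|^2$, and call $f$ $\theta$-strongly convex if $f-\frac\theta2\|\cdot\|^2$ is convex. The projection onto $[-\delta,\delta]$ is $\operatorname{sat}_\delta$.

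## II. NETWORK GAMES WITH NONLINEAR INFORMATION EXCHANGE

There are $N$ agents with states $x^i\in\mathbb R^n$.

*Standing Assumption 1: Convex costs.* Agent $i$ has a proper, lower semi-continuous, convex cost $f^i$, whose domain lies in a compact convex set $\mathcal X^i$. We set $\mathcal X:=\prod_i\mathcal X^i$. □

*Definition 1: Exchange rule.* A rule is a continuous mapping $M:(\mathbb R^n)^m\to\mathbb R^n$ that preserves unanimity, that is, $M(y,\dots,y)=y$ for all $y$. It is a *weighted average* if $M(y_1,\dots,y_m)=\sum_jw_jy_j$ for constant scalars $w_j\ge0$. □

Agent $i$ applies a rule to the states of a fixed list of agents and obtains a vector $\mathcal A^i(\boldsymbol x)$. For a step size $\alpha\in(0,1]$ and $\boldsymbol x(0)\in\mathcal X$, the dynamics are

$$x^i(k+1)=(1-\alpha)\,x^i(k)+\alpha\operatorname{prox}_{f^i}\big(\mathcal A^i(\boldsymbol x(k))\big).\tag{1}$$

In the terminology of [1], these are the Banach dynamics if $\alpha=1$ and the Krasnoselskij dynamics if $\alpha<1$. A *network equilibrium* is a fixed point of $\mathbf{prox}_{\boldsymbol f}\circ\mathcal A$. One exists by Brouwer's theorem, and the limit of any convergent trajectory is one.

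*Definition 2: Oscillatory game.* A game is oscillatory if it has exactly one network equilibrium and there is an initial condition from which (1) fails to converge for every $\alpha\in(0,1]$. □

## III. UNDIRECTED COMMUNICATION

Let the graph be simple, undirected and $d$-regular, with $d\ge2$. All agents use one rule $M(y_0;y_1,\dots,y_d)$, so that $\mathcal A^i(\boldsymbol x)=M(x^i;(x^j)_{j\sim i})$.

*Assumption 1: Regular rule.* $M$ is $C^1$, symmetric in $y_1,\dots,y_d$, and translation equivariant: adding $z$ to all arguments adds $z$ to the value. □

*Assumption 2: Weight bounds.* At every point,

$$\|2d\,\partial_jM-I\|<1,\qquad j=1,\dots,d.\tag{2}$$

□

For a weighted average, (2) says that the edge weight lies in $(0,1/d)$, that is, edges and self loops have positive weight. In general, (2) gives for $W=\partial_jM$ and $u\ne0$

$$d\|Wu\|^2<u^\top Wu,\qquad d\|W^\top u\|^2<u^\top Wu,\qquad u^\top Wu<\|u\|^2/d.\tag{3}$$

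Hence $\partial_1M,\dots,\partial_dM$ and $\partial_0M=I-\sum_{j\ge1}\partial_jM$ are positive definite.

*Definition 3: Reciprocal rule.* $M$ is reciprocal if, for some odd mapping $g$,

$$M(y_0;y_1,\dots,y_d)=y_0+\textstyle\sum_{j=1}^dg(y_j-y_0).\tag{4}$$

□

*Theorem 1: Convergence requires reciprocity.* Let $n,d\ge2$ and let Assumptions 1, 2 hold.

(i) If $M$ is reciprocal, then (1) converges on every $d$-regular graph, for all costs, initial conditions and $\alpha\in(0,1]$.

(ii) Otherwise, there is an oscillatory game with strongly convex costs on a connected $d$-regular graph. Its non-convergent initial conditions include a nonempty relatively open subset of $\mathcal X$ that does not depend on $\alpha$. □

Reciprocal rules preserve the sum of the states, so they are a nonlinear form of double stochasticity. That property can be dropped for linear exchange on strongly connected graphs [3], but not here.

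If the rule treats the agent's own state like the others, no weight bounds are needed.

*Theorem 2: The mean is the only convergent symmetric rule.* Let $n,d\ge2$, let Assumption 1 hold, and let $M$ be symmetric in all $d+1$ arguments. If $M$ is not the arithmetic mean, then the conclusion of Theorem 1 (ii) holds. □

*Example 1: Soft maximum.* The rule $\tau^{-1}\log\big(\frac1{d+1}\sum_je^{\tau y_j}\big)$, applied coordinatewise, is analytic, order preserving, and tends to the mean as $\tau\to0$. Theorem 2 applies for every $\tau\ne0$. □

## IV. DIRECTED COMMUNICATION

Now the list of an agent is arbitrary. It may contain repetitions and need not contain the agent itself. We assume neither symmetry nor translation equivariance.

*Theorem 3: Convergence requires linearity.* Let $n\ge2$ and let all agents use a locally Lipschitz rule $M$. If $M$ is a weighted average, then (1) converges in every game for all $\alpha\in(0,1)$. Otherwise, there is an oscillatory game with convex quadratic costs on line segments. □

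To quantify the failure, define

$$\Lambda(M):=\sup_{\boldsymbol y\ne\boldsymbol y'}\frac{\|M(\boldsymbol y)-M(\boldsymbol y')\|}{\max_j\|y_j-y'_j\|}\in[1,\infty].$$

For $\theta\ge0$, call a game an *$(M,\theta)$-game* if each agent either uses some weighted average, or uses $M$ and has a $\theta$-strongly convex cost.

*Theorem 4: Exact strong convexity threshold.* Let $M$ be a locally Lipschitz rule.

(i) If $\Lambda(M)\le1+\theta$, then (1) converges in every $(M,\theta)$-game for all $\alpha\in(0,1)$.

(ii) If $\Lambda(M)>1+\theta$ and $n\ge2$, then there is an oscillatory $(M,\theta)$-game, with convex quadratic costs on line segments, in which a single agent uses $M$. □

*Remark 1: Scalar states.* If $n=1$, every order-preserving translation-equivariant rule has $\Lambda(M)=1$ [16], so its Krasnoselskij dynamics always converge. Thus the restriction $n\ge2$ is necessary in Theorems 1–3. □

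## V. AN OPERATOR THEORETIC PERSPECTIVE ON EXCHANGE RULES

### A. Rigidity

*Lemma 1: Scalar Jacobians.* Let $n\ge2$, let $U\subseteq(\mathbb R^n)^m$ be open and connected, and let $F:U\to\mathbb R^n$ be $C^1$ with $\partial_jF=w_j(\boldsymbol y)I$ for all $j$. Then each $w_j$ is constant. □

*Proof:* On a box in $U$, the $s$-th component of $F$ depends only on the $s$-th coordinates of the arguments. Hence so does $w_j$. Taking $s=1$ and $s=2$ shows that $w_j$ is locally constant. ■

*Lemma 2: Nonexpansive rules.* If $n\ge2$ and $\Lambda(M)=1$, then $M$ is a weighted average. □

*Proof:* Suppose first that $M$ is translation equivariant. Any mollification $F$ of $M$ is equivariant and has $\Lambda(F)\le1$. For every unit vector $u$,

$$1\ge\textstyle\sum_j\|(\partial_jF)^\top u\|\ge\sum_ju^\top(\partial_jF)\,u=1.$$

So $(\partial_jF)^\top u$ is a nonnegative multiple of $u$ for all $u$. Thus $\partial_jF=w_jI$ with $w_j\ge0$, and $w_j$ is constant by Lemma 1. Passing to the limit and using $M(0)=0$ proves the claim.

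It remains to show that equivariance is automatic. Write $\boldsymbol y+z$ for $(y_j+z)_j$, and set

$$D(\boldsymbol y,z):=M(\boldsymbol y+z)-z,\qquad h(\boldsymbol y,u):=\inf_zu^\top D(\boldsymbol y,z).$$

Unanimity gives $\|D(\boldsymbol y,z)\|\le\max_j\|y_j\|$. Fix a unit vector $u$. For $s>0$, the bound $\Lambda(M)=1$ and the inequality $\|su+w\|\le s+u^\top w+\|w\|^2/(2s)$ give

$$u^\top D(\boldsymbol y,z'+su)\le u^\top D(\boldsymbol y,z)+\|z'-z\|^2/(2s).\tag{5}$$

Let $M_k(\boldsymbol y)$ be the average of $D(\boldsymbol y,\cdot)$ over the ball with center $k^3u$ and radius $k$. Each $M_k$ is a rule with $\Lambda(M_k)=1$, so a subsequence converges to such a rule $M_\infty$. By (5), $u^\top M_\infty(\boldsymbol y)=h(\boldsymbol y,u)$.

A fixed translation changes a vanishing fraction of these balls, and $D(\boldsymbol y,\cdot)$ is bounded. So $M_\infty$ is equivariant, hence linear. Therefore $h(-\boldsymbol y,u)=-h(\boldsymbol y,u)$ for every unit $u$.

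Now $h(\boldsymbol y,u)+h(\boldsymbol y,-u)=\inf_zu^\top D-\sup_zu^\top D$ is nonpositive and odd in $\boldsymbol y$, so it vanishes. Thus $D$ does not depend on $z$. ■

### B. From spectra to oscillations

Given centers $\bar x^i$ and unit vectors $u_i$, called *directions*, write $x^i=\bar x^i+t_iu_i$ and

$$\Psi_i(t):=u_i^\top\big(\mathcal A^i(\boldsymbol x)-\mathcal A^i(\bar{\boldsymbol x})\big).$$

*Lemma 3: Games on segments.* Let $\sigma_i:\mathbb R\to[-\delta,\delta]$ be onto, nondecreasing and $(1+\theta_i)^{-1}$-Lipschitz, with $\theta_i\ge0$. There are $\theta_i$-strongly convex costs on $\mathcal X^i=\bar x^i+[-\delta,\delta]u_i$ for which (1) reads

$$t_i(k+1)=(1-\alpha)\,t_i(k)+\alpha\,\sigma_i(\Psi_i(t(k))).\tag{6}$$

If $\sigma_i(s)=\operatorname{sat}_\delta(s/(1+\theta_i))$, the cost is quadratic on $\mathcal X^i$. □

*Proof:* The graph $\sigma_i^{-1}-\mathrm{Id}$ is maximally monotone and $\theta_i$-strongly monotone on $\mathbb R$. It is therefore the subdifferential of a $\theta_i$-strongly convex function $\phi_i$ with domain $[-\delta,\delta]$ [17], and $\operatorname{prox}_{\phi_i}=\sigma_i$. In the special case, $\phi_i(s)=\theta_is^2/2$. Set

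$$f^i(\bar x^i+su_i):=\phi_i(s)+s\,u_i^\top(\mathcal A^i(\bar{\boldsymbol x})-\bar x^i),$$

and $f^i:=\infty$ off the segment. Completing the square gives (6). ■

*Definition 4: Unstable leading pair.* A real matrix has an unstable leading pair if it has a simple nonreal eigenvalue $\mu$ with $\operatorname{Re}\mu>1$, and every eigenvalue other than $\mu,\bar\mu$ has strictly smaller modulus and strictly smaller real part. □

*Lemma 4: Oscillation for all step sizes.* If $B=D\Psi(0)$ has an unstable leading pair, then there are strongly convex costs for which the game is oscillatory. The non-convergent initial conditions include a nonempty relatively open set independent of $\alpha$. □

*Proof:* Multiply $\Psi$ by a constant slightly larger than $1/\operatorname{Re}\mu$ and smaller than $1$. We may then assume that all eigenvalues other than $\mu,\bar\mu$ have real part below $1$. We construct a $1$-Lipschitz function $\sigma$, common to all agents. Absorbing the constant into $\sigma$ makes the costs of Lemma 3 strongly convex.

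*Construction.* The gain of $\sigma$ will decrease very slowly with the amplitude. Let $\ell:=\|B\|_\infty+1$ and $\varepsilon\in(0,1)$. Choose $\delta$ so that $\|\Psi(t)-Bt\|_\infty\le\varepsilon\|t\|_\infty$ on $[-\delta,\delta]^N$. Define

$$R(s):=\min\{1,\ell^{-1}(\ell\delta/s)^\varepsilon\},\qquad R(0):=1.$$

Put $\sigma(s):=sR(|s|)$ for $|s|\le\ell\delta$, and $\sigma(s):=\delta\operatorname{sign}s$ otherwise. This function is nondecreasing, $1$-Lipschitz and onto $[-\delta,\delta]$.

Since $|R'(s)|\le\varepsilon/s$, we have $s\,|R(s)-R(S)|\le\varepsilon S$ for $0\le s\le S$. Take $S=\|\Psi(t)\|_\infty\le\ell\|t\|_\infty$ and $r(t):=R(S)$. With $\sigma$ applied entrywise,

$$\|\sigma(\Psi(t))-r(t)Bt\|_\infty\le(\ell+1)\,\varepsilon\|t\|_\infty.\tag{7}$$

Here $r(t)\in[1/\ell,1]$, and $r(t)=1$ near $0$.

*Uniqueness.* The matrices $I-rB$, $r\in[1/\ell,1]$, are invertible and form a compact set. For small $\varepsilon$, (7) leaves $t=0$ as the only equilibrium.

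*Non-convergence.* Write $t=t'+t''$, with $t'$ in the real invariant plane of $\mu,\bar\mu$ and $t''$ in the complementary invariant subspace. Identify the plane with $\mathbb C$ so that $B$ acts as multiplication by $\mu$. On the complement, a Jordan basis with small nilpotent part gives an inner product such that

$$\langle Bt'',t''\rangle\le\nu_1|t''|^2,\qquad|Bt''|\le\nu_2|t''|,$$

with $0\le\nu_1<\operatorname{Re}\mu$ and $\nu_2<|\mu|$.

The matrix $(1-\alpha)I+\alpha rB$ multiplies $|t'|$ by $\lambda_1:=|1-\alpha+\alpha r\mu|$. It multiplies $|t''|$ by at most $\lambda_2$, where

$$\lambda_1^2-\lambda_2^2=2\alpha(1-\alpha)r(\operatorname{Re}\mu-\nu_1)+\alpha^2r^2(|\mu|^2-\nu_2^2).$$

Hence $\lambda_1-\lambda_2\ge c_1\alpha$. By (7), one step of (6) from a point of the cone $|t''|<|t'|$ satisfies

$$|t'_+|\ge(\lambda_1-c_2\varepsilon\alpha)|t'|,\qquad|t''_+|\le(\lambda_2+c_2\varepsilon\alpha)|t'|.$$

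The constants $c_1,c_2>0$ do not depend on $\alpha$ or $\varepsilon$. Take $2c_2\varepsilon<\min\{c_1,\operatorname{Re}\mu-1\}$. Then the cone is invariant for every $\alpha$. Near $0$ we have $\lambda_1\ge1+\alpha(\operatorname{Re}\mu-1)$, so $|t'|$ increases. No trajectory in the cone can converge to the only equilibrium. ■

### C. Application to undirected networks

We obtain an unstable leading pair from three ingredients: a local gain above one, a half turn of the directions, and an asymmetry between the two ways around a ring.

In this subsection $n,d\ge2$ and Assumption 1 holds. The set $\Omega$ is either $\mathbb R^n$ or an open ball around $0$, and (2) holds on $\Omega^{d+1}$. Consider two properties, each required for all $y,z\in\Omega$ and $Y,Z\in\Omega^{d-1}$:

$$\partial_1M(y;z,Y)\propto\partial_1M(z;y,Z),\tag{P}$$

$$\partial_1M(y;z,Y)\propto\partial_1M(z;y,Z)^\top.\tag{P$'$}$$

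*Lemma 5: Separation.* Suppose that (P) or (P′) holds.

(a) If $M$ is symmetric in all arguments, it is the mean on $\Omega^{d+1}$.

(b) If $\Omega=\mathbb R^n$, then (4) holds for a $C^1$ mapping $g$ with $g(0)=0$. Under (P), $g$ is odd. □

*Proof:* Fix $y_0$ and let $G(z):=M(y_0;z,y_0,\dots,y_0)$. Its Jacobian is positive definite, so $G$ is a diffeomorphism from the convex set $\Omega$ onto a connected open set. Either property gives $\partial_jM\propto DG(y_j)$ for $j\ge1$. By Lemma 1 in the variables $G(y_j)$, the factors of proportionality are constant, and they equal $1$ at $(y_0,\dots,y_0)$. Thus $\partial_jM$ depends only on $y_0$ and $y_j$.

(a) Exchanging $y_0$ and $y_2$ shows that $\partial_1M$ depends only on $y_1$. It therefore equals its value at $(y_1,\dots,y_1)$, which is $I/(d+1)$ by symmetry.

(b) Equivariance gives (4) with $g(z):=M(0;z,0,\dots,0)$. Let $\tilde g(z):=-g(-z)$. Under (P) we have $Dg\propto D\tilde g$, with equality at $0$. Lemma 1 applied to $g\circ\tilde g^{-1}$ gives $g=\tilde g$. ■

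A *block* is the complete graph on $d+1$ vertices with one edge $ab$ removed. Its other $d-1$ vertices are *inner*. We join successive blocks by *links* $b_la_{l+1}$. Both a ring of blocks and a two-sided infinite chain of blocks are $d$-regular.

Given centers $\bar x^i\in\Omega$, put $W_{ij}:=\partial\mathcal A^i/\partial x^j(\bar{\boldsymbol x})$. These matrices are positive definite for $j=i$ and for $j\sim i$, are zero otherwise, and satisfy $\sum_jW_{ij}=I$. Any two Jacobians compared in (P) or (P′) occur as $W_{b_la_{l+1}}$ and $W_{a_{l+1}b_l}$. To see this, place $y,z$ at the ends of the link and $Y,Z$ at the adjacent inner vertices.

A block is *null* if all its centers are $0$. A *cell* is a sequence of $L\ge2$ blocks with centers, the first and last being null, closed into a ring by the link $b_La_1$. Given directions, set

$$C_{ij}:=u_i^\top W_{ij}u_j.$$

Let $C_0$ be $C$ with the two entries of the closing link replaced by $0$. The directions are *twisted* if these two entries are negative and all other entries with $j=i$ or $j\sim i$ are positive.

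*Lemma 6: Gain.* If (P) fails, there is a cell with twisted directions, equal to some $u$ on the first block and to $-u$ on the last, such that $\rho(C_0)>1$. □

*Proof:* On the infinite chain, choose centers, all but finitely many equal to $0$, so that $W_{ba}\not\propto W_{ab}$ on some link $ba$. Choose a unit vector $u$ with $W_{ba}^\top u$ and $W_{ab}^\top u$ not parallel. There is then a unit vector $v\perp u$ such that $p_{ij}:=u^\top W_{ij}u$ and $q_{ij}:=u^\top W_{ij}v$ satisfy

$$q_{ba}/p_{ba}\ne q_{ab}/p_{ab}.\tag{8}$$

The $p_{ij}$ define an irreducible Markov chain. Outside a finite set it is a lazy simple random walk. That walk is recurrent by the Nash-Williams criterion, since the links provide infinitely many disjoint cutsets of size two. Hence our chain is recurrent too. Let $\pi$ be its invariant measure, so that $\pi_i/\pi_j$ is the expected number of visits to $i$ in an excursion from $j$ [18, §1.7].

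An excursion crosses each link equally often in both directions, so $\pi_ip_{ij}=\pi_jp_{ji}$ on links. Consequently the antisymmetric flow $\pi_iq_{ij}-\pi_jq_{ji}$ is nonzero on $ba$, by (8). It is zero on distant links, where $W_{ij}=W_{ji}$. So it has nonzero divergence at some vertex $j$. Since $\sum_iq_{ji}=u^\top v=0$, this means

$$\textstyle\sum_i\pi_iq_{ij}\ne0.\tag{9}$$

Give this vertex the direction $u_j=u\cos s+v\sin s$, and all others the direction $u$. For small $s$, all weights $u_i^\top W_{ih}u_h$ on edges and self loops remain positive. Weight each path by the product of its weights. The first-return loops at $j$ have total weight $u_j^\top Qu_j$, where

$$Q:=W_{jj}+\textstyle\sum_{h,i\sim j}G_{hi}\,W_{jh}uu^\top W_{ij}.$$

Here $G_{hi}<\infty$ is the expected number of visits to $i$, starting from $h$, before the Markov chain hits $j$. Recurrence gives $\sum_iG_{hi}p_{ij}=1$, so $Qu=u$. Also $\sum_hp_{jh}G_{hi}=\pi_i/\pi_j$, so $u^\top Qv=\sum_i\pi_iq_{ij}/\pi_j$.

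Thus $u_j^\top Qu_j$ equals $1$ at $s=0$ and has nonzero derivative there, by (9). Fix a small $s$ for which it exceeds $1$.

Finitely many loops then have total weight above $1$, even after each step is discounted by some factor $\zeta<1$. Take a finite run of blocks that contains these loops and all nonzero centers, with an extra null block at each end. Concatenating loops gives $\sum_k\zeta^k(C_0^k)_{jj}=\infty$, so $\rho(C_0)>1$.

Finally, append null blocks along which the direction turns from $u$ to $-u$, in steps small enough to keep the entries positive. This cannot decrease $\rho(C_0)$, and it makes both closing entries negative. ■

For a cell, with $a_{L+1}:=a_1$, define

$$\Gamma_+:=\prod_{l=1}^L\Big(C_{b_la_{l+1}}\sum_{h\text{ inner in block }l}C_{a_lh}C_{hb_l}\Big),$$

and define $\Gamma_-$ in the same way from $C^\top$. These are the total weights of the shortest circuits around the ring in its two orientations.

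*Lemma 7: Asymmetry.* Suppose that (P′) fails, or that $\Omega=\mathbb R^n$ and $M$ is not reciprocal. Then one can append four blocks to any cell, the first and last of them null, so that $\Gamma_+\ne\Gamma_-$ for a dense set of directions. □

*Proof:* The difference $\Gamma_+-\Gamma_-$ is analytic on a product of spheres, which is connected because $n\ge2$. It suffices to make it nonzero at one point.

*Case 1: (P′) fails.* Choose the two middle blocks so that $W_{ba}\not\propto W_{ab}^\top$ on the link between them. Choose $u_b$ with $W_{ba}^\top u_b$ and $W_{ab}u_b$ not parallel, and $u_a$ orthogonal to the first vector but not to the second. Then $C_{ba}=0\ne C_{ab}$, so $\Gamma_+=0$.

Every other link factor or block factor of $\Gamma_-$ involves at most one of $u_a,u_b$, and is positive when all its directions coincide. Each is therefore a nonzero analytic function of the remaining directions, and so is their product.

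*Case 2: (P′) holds and $\Omega=\mathbb R^n$.* Suppose that $\Gamma_+\equiv\Gamma_-$ for every such extension. We show that $M$ is reciprocal. By Lemma 5, (4) holds and, with $\tilde g(z):=-g(-z)$,

$$Dg(z)=c(z)\,D\tilde g(z)^\top.\tag{10}$$

Taking traces shows that $c$ is positive and continuous, with $c(z)c(-z)=1$. On every edge, $C_{ij}=c(\bar x^j-\bar x^i)\,C_{ji}$.

In the second appended block, place $a$ at $0$, the inner vertices at $y$, and $b$ at $y+z$. Let the other appended blocks be null, and let all directions in the cell be equal. Then $\Gamma_+/\Gamma_-$ is a constant times $c(y)c(z)/c(y+z)$. Taking $y=z=0$ shows that the constant is $1$. Hence $c$ is multiplicative, and in suitable orthonormal coordinates $c(z)=e^{\beta z_1}$ with $\beta\ge0$.

Suppose that $\beta>0$. Let $H:=D\tilde g$ and restrict to the $(z_1,z_2)$-plane. Entry $(2,2)$ of (10) gives $g_2=e^{\beta z_1}\tilde g_2+\psi(z_1)$ for a $C^1$ function $\psi$. Differentiate in $z_1$ and use entry $(2,1)$ of (10). On the line $z_1=0$, this gives

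$$\omega:=H_{12}-H_{21}=\beta\tilde g_2+\psi'(0).$$

By (3), both $H_{12}^2$ and $H_{21}^2$ are below $H_{22}/d$. Differentiating along the line, we get

$$\omega'=\beta H_{22}>\beta d\,\omega^2/4\quad\text{on all of }\mathbb R.$$

This is impossible. Indeed, $\omega$ is strictly increasing and so is nonzero somewhere. It then blows up in finite time, forwards if it is positive and backwards if it is negative.

Hence $\beta=0$. By (10), the even mapping $F:=g-\tilde g$ has a skew-symmetric Jacobian, so $(F(y)-F(z))^\top(y-z)=0$ for all $y,z$. Since $F(0)=0$, this gives $F(y)^\top z=-F(z)^\top y$. So $F$ is linear and even, hence zero, and $g$ is odd. ■

*Lemma 8: Spectrum of a long ring.* Let a cell have twisted directions, $\rho(C_0)>1$ and $\Gamma_+\ne\Gamma_-$. Open its closing link and join $K$ copies into one ring. For all large odd $K$, the matrix $B=D\Psi(0)=[u_i^\top W_{ij}u_j]$ of this ring has an unstable leading pair. □

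*Proof:* Let $C(z)$ be $C_0$ with the entry $z|C_{b_La_1}|$ inserted at $(b_L,a_1)$ and the entry $z^{-1}|C_{a_1b_L}|$ at $(a_1,b_L)$. The matrix $B$ is block circulant, the entries joining the copies are negative, and $K$ is odd. So $B$ is similar to the direct sum of the matrices $C(z)$ with $z^K=-1$.

The matrix $C(1)$ is nonnegative and primitive, with Perron root $\rho_*\ge\rho(C_0)>1$. For $|z|=1$, Wielandt's theorem [19, Theorem 8.4.5] gives $\rho(C(z))\le\rho_*$, with equality only if $C(z)=\zeta\,UC(1)U^{-1}$ for some $|\zeta|=1$ and a diagonal unitary $U$. The positive diagonal forces $\zeta=1$, and the irreducibility of $C_0$ forces $U$ to be scalar. So equality holds only at $z=1$.

Let $\mu(\varphi)$ be the simple analytic eigenvalue of $C(e^{\mathrm i\varphi})$ near $\varphi=0$ with $\mu(0)=\rho_*$. Then $\mu(-\varphi)=\overline{\mu(\varphi)}$. Both $|\mu|$ and $\operatorname{Re}\mu$ are analytic with a strict maximum at $0$, so they decrease strictly on some interval $[0,\varphi_0]$. By compactness, all eigenvalues of the matrices $C(z)$, $|z|=1$, outside the branch $\{\mu(\varphi):|\varphi|<\varphi_0\}$ have modulus at most some $\rho'<\rho_*$.

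For large $K$, therefore, $\mu(\pm\pi/K)$ have real part above $1$ and strictly dominate the other eigenvalues of $B$ in modulus and real part. It remains to show that they are not real.

Otherwise, $\operatorname{Im}\mu$ has zeros accumulating at $0$, so it vanishes identically and $\mu(\varphi)=\mu(-\varphi)$. Write

$$\det(\lambda I-C(z))=\chi_0(\lambda)-z\chi_+(\lambda)-z^{-1}\chi_-(\lambda).$$

Substitute $\lambda=\mu(\varphi)$ and $z=e^{\pm\mathrm i\varphi}$, and subtract. The polynomials $\chi_+$ and $\chi_-$ then agree at infinitely many points, so they coincide. But in the permutation expansion, the highest power of $\lambda$ in $\chi_\pm$ comes from the shortest circuits around the cell, and its coefficient is $-\Gamma_\pm$. This contradicts $\Gamma_+\ne\Gamma_-$. ■

## VI. MAIN PROOFS

*Proof of Theorem 1:* (i) Take a closed ball containing all differences $x^i-x^j$ with $\boldsymbol x\in\mathcal X$. By (3) and compactness, $d\|Dg\,u\|^2\le\eta\,u^\top Dg\,u$ on this ball, for some $\eta\in(0,1)$. Integrating along segments and using Jensen's inequality gives

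$$d\|g(y)-g(z)\|^2\le\eta\,(g(y)-g(z))^\top(y-z).$$

Let $\mathcal L:=\mathrm{Id}-\mathcal A$, let $g_e:=g(x^i-x^j)$ for each arbitrarily oriented edge $e=ij$, and let $\Delta$ denote differences between two points of $\mathcal X$. Since $g$ is odd,

$$\|\Delta\mathcal L\|^2\le2d\textstyle\sum_e\|\Delta g_e\|^2\le2\eta\,\Delta\mathcal L^\top\Delta\boldsymbol x.$$

Thus $\mathcal A$ is $\eta$-averaged on $\mathcal X$. As in [1, Theorem 1], the update (1) is an averaged self-mapping of $\mathcal X$ with a fixed point, and its iterates converge [17, Chapter 5].

(ii) Take $\Omega=\mathbb R^n$. By Lemma 5 (b), (P) fails. Take the cell of Lemma 6, extend it by Lemma 7, and give the new vertices the direction $-u$. The directions remain twisted. The old $C_0$ is a principal submatrix of the new one, so still $\rho(C_0)>1$. Both conditions are open, so a small perturbation of the directions also achieves $\Gamma_+\ne\Gamma_-$. Lemmas 8 and 4 complete the proof. ■

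*Proof of Theorem 2:* Let $r_0\in[0,\infty)$ be the largest number such that $M$ equals the mean whenever all arguments have norm at most $r_0$. On this compact set $\partial_jM=I/(d+1)$, by continuity if $r_0>0$ and by symmetry if $r_0=0$. So (2) holds on $\Omega^{d+1}$ for an open ball $\Omega$ of radius larger than $r_0$.

Since $M$ is not the mean on $\Omega^{d+1}$, Lemma 5 (a) shows that both (P) and (P′) fail. Lemmas 6, 7, 8 and 4 now apply as in the previous proof. ■

*Proof of Theorem 4:* (i) The proximal mapping of a $\theta$-strongly convex function is $(1+\theta)^{-1}$-Lipschitz. Hence $\mathbf{prox}_{\boldsymbol f}\circ\mathcal A$ is nonexpansive in the norm $\max_i\|x^i\|$. By Ishikawa's theorem [20], the Krasnoselskij iterates of a nonexpansive self-mapping of a compact convex subset of a Banach space converge to a fixed point.

(ii) By Rademacher's theorem, there are a point $\boldsymbol y$ of differentiability and unit vectors $u,v_1,\dots,v_m$ such that

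$$\kappa_*:=(1+\theta)^{-1}\textstyle\sum_ju^\top\partial_jM(\boldsymbol y)\,v_j>1.$$

For $L\ge4$, set $c:=\cos(\pi/(L-1))$ and $\gamma:=(\kappa_*c^{L-1})^{1/L}$. Since $c^{L-1}\cos^L(\pi/L)\to1$, we can fix $L$ with $\gamma\cos(\pi/L)>1$.

*The game.* There is a hub, with center $0$ and direction $-u$, and there are $m$ chains of $L-1$ relays. Each relay reads only its predecessor, and the first relay of each chain reads the hub. The hub applies $M$ to the last relays.

The relays of chain $j$ have center $y_j$. Along this chain the direction turns from $-u$ to $v_j$ in $L-1$ equal steps, with consecutive inner products $c_j\ge c$. In Lemma 3, use $\operatorname{sat}_\delta(cs/c_j)$ for these relays and $\operatorname{sat}_\delta(s/(1+\theta))$ for the hub.

Consider the states in which all chains have the same coordinates $t_1,\dots,t_{L-1}$. They form an invariant set that contains every equilibrium. Let $t_0$ be the coordinate of the hub, and extend the indices by $t_{l+L}:=-t_l$. For small $\delta$, (6) becomes

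$$t_l^+=(1-\alpha)t_l+\alpha\kappa_lt_{l-1}.\tag{11}$$

Here $\kappa_l=c$ unless $L$ divides $l$. In that case $\kappa_l$ depends on the state, is positive, and tends to $\kappa_*$ as $t\to0$. At an equilibrium all $t_l$ have the same sign, so $t_L=-t_0$ forces $t=0$.

*An invariant cone.* Let $\mathcal K$ consist of the nonzero states with $t_s,\dots,t_{s+L-1}\ge0$ for some $s$. For such a state, (11) gives $t^+_{s+1},\dots,t^+_{s+L-1}\ge0$. Moreover, one of $t_s^+$ and $t^+_{s+L}=-t_s^+$ is nonnegative.

If $t_l>0$ for some $l\in[s,s+L-2]$, then $t^+_{l+1}>0$. Otherwise $t_{s+L-1}>0=t_{s+L}$, and $t^+_{s+L}>0$. So $t^+\ne0$, and $\mathcal K$ is invariant.

*Growth near zero.* Extend $w_l:=(\gamma/c)^l$, $0\le l<L$, with period $L$, and put

$$\xi(t):=\textstyle\sum_{l=0}^{L-1}w_l\,e^{\mathrm i\pi l/L}\,t_l.$$

The summand has period $L$. For $t\in\mathcal K$, summing from $s$ to $s+L-1$ shows that all terms lie in a sector of opening $\pi-\pi/L$. Hence $|\xi(t)|\ge c'\|t\|$ on $\mathcal K$, for some $c'>0$. By (11),

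$$\xi(t^+)=(1-\alpha+\alpha\gamma e^{\mathrm i\pi/L})\,\xi(t)+o(\|t\|).$$

The multiplier has real part above $1$. So $|\xi|$ increases near $0$ in $\mathcal K$, and no trajectory in $\mathcal K$ converges, for any $\alpha\in(0,1]$. ■

*Proof of Theorem 3:* A weighted average has $\Lambda(M)=1$, so Theorem 4 (i) applies. Any other rule has $\Lambda(M)>1$ by Lemma 2. Take the game of Theorem 4 (ii) with $\theta=0$, and let each relay list its predecessor $m$ times. By unanimity, all agents then use $M$. ■

*Remark 2: Distinct neighbors.* Repetitions are not needed for non-convergence. Replace each agent by $m$ identical copies. Let each relay copy read all copies of its predecessor, and each hub copy read one copy of each last relay. Copies that start equal stay equal and follow the trajectory above. We do not claim uniqueness of the equilibrium in this enlarged game. □

## VII. APPLICATION TO MEDIAN OPINION DYNAMICS

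Let $M$ be the coordinatewise median of an odd number $m\ge3$ of opinions on $n$ topics. On each of its linear pieces, every topic is copied from one argument. If $k$ distinct arguments are used, the derivative has norm $\sqrt k$ in the sense of $\Lambda$. Hence $\Lambda(M)=\sqrt{\min\{m,n\}}$. By Theorem 4, the Krasnoselskij dynamics converge in all $(M,\theta)$-games if and only if

$$\theta\ge\sqrt{\min\{m,n\}}-1.$$

So one topic requires no stubbornness, while two topics require $\theta\ge\sqrt2-1$.

The median is not $C^1$, so Theorem 2 does not cover it. It nevertheless fails on an undirected triangle.

*Example 2: Three agents, three topics.* Each agent takes the coordinatewise median of all three opinions. With indices modulo $3$ and the standard basis $e_1,e_2,e_3$, let

$$\bar x^i:=e_{i+1}-e_{i+2},\qquad\mathcal X^i:=\{\bar x^i+t_i(e_i-\tfrac13e_{i+1}):|t_i|\le\tfrac12\},$$

and let $f^i(y):=-(\bar x^i)^\top y$ on $\mathcal X^i$. The opinions on topic $i$ are $-1$, $t_i$ and $1-t_{i-1}/3$, so the median vector is $(t_1,t_2,t_3)$. The dynamics are

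$$t_i^+=(1-\alpha)t_i+\alpha\operatorname{sat}_{1/2}(0.9\,t_i-0.3\,t_{i+1}).$$

At an equilibrium, $t_i\ne0$ forces $t_{i+1}$ to have the opposite sign. The cycle is odd, so $t=0$ is the only equilibrium.

Suppose that $t$ has entries of both signs. Then $t_i>0\ge t_{i+1}$ for some $i$, and this entry stays positive in the next step. Likewise some entry stays negative. So the trajectory never becomes a multiple of $\mathbf 1$.

Near $0$ the update is linear and circulant. On $\mathbf 1^\perp$ its eigenvalues are $1+\alpha(0.05\pm0.15\sqrt3\,\mathrm i)$, which have modulus above $1$. The trajectory therefore fails to converge for every $\alpha\in(0,1]$. □

## VIII. CONCLUSION AND OUTLOOK

For states of dimension at least two, smoothness and closeness to linear averaging do not ensure convergence of proximal dynamics in all network games. Within the classes considered, the rule must be reciprocal on undirected regular graphs and a weighted average on directed networks.

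Our general constructions give no explicit bound on the number of agents. It remains open how the size of the smallest oscillatory undirected game grows as the rule approaches the mean. Classifying nonsmooth rules on undirected graphs, and removing Assumption 2 from Theorem 1 (ii), are also open.
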